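\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newcommand{\ve}{\varepsilon}
\newcommand{\br}{\mathbb{R}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\spr}[2]{\left\langle #1; #2 \right\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\pf}{\noindent{\it Proof:\;}}
\newcommand{\epf}{$\quad \bullet$}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Reactive Navigation among Moving and Deforming Convex Obstacles:\\ a Short Proof of a Corrected Hat Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matveev, Hoy, and Savkin (arXiv:1403.4929) state that their reactive law steers a robot safely, and with a steady drift in a given direction, among slower convex obstacles whose ``extended hats'' are kept free. We give a short proof of a corrected form of this theorem. Safety and drift both come from one lemma on the turning of a tangent ray. A correction is unavoidable, since the theorem is false as printed. If the formula that ranks competing obstacles is amended, all conclusions hold under the original hypotheses. If the law is left unchanged, they hold under three extra conditions, which concern straight parts of the boundaries, differences between obstacle classes, and the angles used for non-circular obstacles. None of the three can be simply dropped, and all of them hold for a single class of disks.
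\end{abstract}

\section{Introduction}
A robot that travels among unpredictable obstacles has to stay clear of them and also to make progress. Classical local methods, such as velocity obstacles \cite{FS98} and collision cones \cite{CG98}, mainly address the first task and rely on the obstacle velocities. Another approach is to steer along an edge of an enlarged vision cone \cite{SW13}.

Matveev, Hoy, and Savkin \cite{MHS14} proposed a law of the latter kind that needs no velocity data. Their main result, Theorem~5.1 in \cite{MHS14}, asserts both safety and progress among convex obstacles, provided that certain regions in front of them, called extended hats, stay free. Its proof rests on a separate collision theorem, which uses an asymptotic analysis of boundary points and an imported formula for the derivative of the distance. It also involves a Frenet--Serret study of families of tangent rays and Clarke's calculus of maximum functions.

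Our argument follows just two angles, those of the tangent rays from the robot to an obstacle. A tangent ray turns clockwise whenever the robot crosses it to the left faster than the obstacle can move. This one fact keeps the robot out of both the obstacles and their hats. No result of \cite{MHS14} is invoked.

The theorem cannot be proved exactly as printed: under its hypotheses, the robot may hit a static wall. The proofs in \cite{MHS14} need the obstacle being approached to take priority over all others, and the ranking used there does not always ensure this. We therefore prove the theorem in two forms.
\begin{itemize}
\item With one formula of the law amended, we obtain every conclusion, with the same drift bound, and add no hypothesis. The spacing hypothesis can even be relaxed.
\item With the law unchanged, we obtain the same conclusions under three extra conditions, and show that the theorem fails if any one of them is omitted.
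\end{itemize}

The law, the hats, and the plan of keeping the robot out of the hats are due to \cite{MHS14}. So are the use of support functions, the two velocity components in Step~2 of our proof, and the estimate in Step~3. Arguing at the first contact with a forbidden set is standard in the theory of barrier functions; see \cite{GCE17} for nonsmooth barriers and \cite{KY26} for a barrier built from the two edges of a collision cone. We know of no proof of the theorem other than that of its authors. We were unable to consult their later publications \cite{MHS15,SMHW15}, so our comparisons and counterexamples refer to the text \cite{MHS14} only.

Sections~\ref{s.setup} and \ref{s.alg} recall the problem and the law. Section~\ref{s.main} contains a counterexample and the main results, which Section~\ref{s.ill} specializes. Appendix~\ref{app.a} gives the entire proof for the amended law, Appendix~\ref{app.b} adds the one step needed for the original law, and Appendix~\ref{app.c} gives two more counterexamples.

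We use the following notation.\\
$\spr{\cdot}{\cdot}$, $|\cdot|$ --- the Euclidean inner product and norm in $\br^2$;\\
$\vec e(\alpha)$ --- the unit vector with polar angle $\alpha$;\\
$[x,y]$ --- the segment with ends $x$ and $y$;\\
$\inter O$, $\partial O$ --- the interior and boundary of $O$.

\section{Problem Setup}\label{s.setup}
A point robot $\rr(t)\in\br^2$ is controlled by its velocity $\vec v$, where $|\vec v|\le v$. It should advance in the direction $\vec f=\vec e(0)$ and avoid the obstacles $O_1(t),\dots,O_N(t)$, outside which it starts. The obstacles are divided into classes $C_i$ that the robot can tell apart. As in Theorem~5.1 of \cite{MHS14}, the following is assumed throughout.

\begin{assumption}\label{ass}
The obstacles are always convex and pairwise disjoint. Each has the form $O_j(t)=\Phi_j(O_{j,\ast},t)$, where $O_{j,\ast}$ is a compact set bounded by a smooth Jordan curve, $\Phi_j$ is smooth, and $\Phi_j(\cdot,t)$ is a diffeomorphism of a neighborhood of $O_{j,\ast}$ onto its image. For $j\in C_i$, the normal velocity of every boundary point satisfies $|V_j^N|\le v_o^i<v$.
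\end{assumption}

We put $\overline\delta_i:=\arcsin(v_o^i/v)$, fix angles $\delta_i^\star\in(\overline\delta_i,\pi/2)$, and write $\theta_i:=\pi/2-\delta_i^\star$.

\section{The navigation algorithm}\label{s.alg}
The robot measures the distance $d(\alpha)\le\infty$ to the first obstacle in each direction $\alpha$. The law of \cite{MHS14} processes these data as follows.
\begin{itemize}
\item {\it Facets.} These are the maximal open arcs $A_k$ on which $d$ is finite and continuous. Each belongs to one obstacle. Let $d_k^{\min}:=\inf_{A_k}d$.
\item {\it Enlargement.} Each class has a continuous non-increasing function $\Delta_i:[0,\infty)\to[0,\pi/2)$; we write $\delta^i:=\Delta_i(0)$. A facet of class $C_i$ is prolonged at both ends by $\delta_k:=\Delta_i(d_k^{\min})$ to a closed arc $\widehat A_k$. On this arc, the {\it original profile} is
\begin{equation}\label{orig}
d_k(\alpha):=d(\text{the point of $\overline{A_k}$ nearest to $\alpha$}),
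\end{equation}
where $d$ is extended to the ends of $A_k$ by continuity from within.
\item {\it Control.} The velocity is $\vec v=v\vec e(\alpha_0)$. If no $\widehat A_k$ contains $0$, then $\alpha_0=0$. Otherwise a facet $k$ with $0\in\widehat A_k$ and the least $d_k(0)$ is chosen. Let $E_k$ consist of those ends $\alpha\in\widehat A_k$ of arcs $\widehat A_m$ (including $m=k$) for which $d_m(\alpha)\le d_k(\alpha)$. The heading $\alpha_0$ is the point of $E_k$ nearest to $0$, the counter-clockwise one in case of a tie.
\end{itemize}

The profiles serve only to rank the facets. To introduce another ranking, we define the {\it depth} $\varphi(A)$ of an arc $A$ as the angular distance from $0$ to the nearer end of $A$, with the sign $+$ if $0\in A$ and $-$ otherwise. Depth is monotone under inclusion, and $\varphi(\widehat A_k)=\varphi(A_k)+\delta_k$. The {\it amended profile} of a facet of class $C_i$ is the constant
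\begin{equation}\label{amend}
d_k(\alpha):=d_k^{\min}\,\big[\theta_i-\varphi(A_k)\big].
\end{equation}
It uses the same sensor data, with $\theta_i$ as a controller parameter. The rest of the law is not altered.

We keep the solution concept of \cite{MHS14}: all Filippov solutions \cite{Fil88} are admitted, except those that slide along a repulsive discontinuity surface. Filippov velocities are limits of convex combinations of nearby control values. Hence they inherit any bound $\spr{\vec v}{\vec n}\ge c$ that holds, for a fixed $\vec n$, on an open set of states $(\rr,t)$.

\section{Achieving the control objective}\label{s.main}
Let $j\in C_i$. Consider the smallest translate of the cone $\{\rho\vec e(\gamma):\rho\ge0,\ |\gamma|\le\theta_i\}$ that contains $O_j(t)$. Let $p$ be its vertex, and let $q_\pm$ be the point of $O_j(t)$ farthest from $p$ on the side with direction $\pm\theta_i$. Denote the closed triangle $p\,q_+q_-$ by $T_j(t)$. The {\it hat} is $T_j(t)\setminus\inter O_j(t)$, and its {\it height} is $h_j(t):=\dist(p,O_j(t))$. The {\it hat extended for the class} $C_l$ is its union with the sectors
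\[
D_\pm:=\big\{p+\rho\vec e(\pm\gamma):\ 0\le\rho\le|q_\pm-p|,\ \ \theta_i\le\gamma\le\pi/2+\delta_l^\star\big\}.
\]
The hypotheses of Theorem~5.1 in \cite{MHS14} are as follows.
\begin{itemize}
\item[\bf a)] For every $l$, no hat extended for $C_l$ ever meets another obstacle of class $C_l$.
\item[\bf b)] Initially the robot lies in no hat.
\end{itemize}
(They are also imposed there with $\overline\delta_i$ in place of $\delta_i^\star$, which we do not need.) For the original profile, that theorem claims safety and a drift $\spr{\vec v}{\vec f}\ge\eta>0$ under the tuning
\begin{equation}\label{tune}
\Delta_i[h_j(t)]=\delta^i\in(\overline\delta_i,\delta_i^\star)\qquad\forall t,\ i,\ j\in C_i.
\end{equation}

\subsection{Counterexample}\label{s.counter}
Take one class with $\overline\delta=29^\circ$, $\Delta\equiv30^\circ$, $\delta^\star=31^\circ$, and two static obstacles. The first is the unit disk centered at $(10,2)$. The second is a wall, the closed $1$-neighborhood of $[-100,100]\times\{-1\}$, whose ends may be further smoothed at will. The robot starts at $(0,\,0.01)$. The extended hats lie within $1/\cos\delta^\star+\tan\delta^\star<1.8$ of $(10,2)$ and $(-100,-1)$, respectively. So a), b), and \eqref{tune} hold.

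Let the robot be in $[0,1]\times(0,\,0.01]$. The edges of the disk are seen at angles in $[5^\circ,7^\circ]$ and $[16^\circ,19^\circ]$, and its profile \eqref{orig} is below $11$. The profile of the wall is at least $99$ at the angle $0$ and at both ends of its enlarged arc, because it is measured to the remote tangent points. Thus the disk is chosen and the wall is ignored. The heading lies in $[-25^\circ,-23^\circ]$, and the robot hits the wall before its abscissa reaches $0.03$. This contradicts Theorem~5.1 of \cite{MHS14}, as well as Theorem~4.1 there.

\subsection{Main Results}
The following conditions are used for the original profile only.
\begin{itemize}
\item[\bf c)] Every straight segment in $\partial O_j(t)$ is shorter than its distance to the other obstacles.
\item[\bf d)] $\delta^i+\delta^l\le2\delta_i^\star$ for all $i,l$.
\item[\bf e)] For each $i$, either the obstacles of $C_i$ are always disks, or $4\delta_i^\star+\delta^l\le\pi$ for all $l$.
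\end{itemize}

\begin{thm}\label{th}
Let Assumption~\ref{ass} hold, together with one of the following:
\begin{itemize}
\item[\bf (A)] the amended profile \eqref{amend} is used, and no hat ever meets another obstacle (which is implied by {\rm a)});
\item[\bf (B)] the original profile \eqref{orig} is used, and {\rm a), c), d), e)} are true.
\end{itemize}
If $\delta^i>\overline\delta_i$ for all $i$, the robot never touches an obstacle. If moreover {\rm b)} and \eqref{tune} hold, then at all times
\begin{equation}\label{drift}
\spr{\vec v(t)}{\vec f}\ge\eta:=v\min_i\sin(\delta_i^\star-\delta^i)>0 .
\end{equation}
\end{thm}
The proof is in Appendices~\ref{app.a} and \ref{app.b}.

\begin{prop}\label{prop}
Case {\rm (B)} of Theorem~\ref{th} becomes false if any one of {\rm c), d), e)} is omitted.
\end{prop}
This is proved in Appendix~\ref{app.c}. We do not claim that the constants in c)--e) are optimal.

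\section{Illustrations for special scenarios}\label{s.ill}
{\bf The original law with one class.} Here d) follows from \eqref{tune}, and c) is void for strictly convex obstacles. So under the tuning \eqref{tune}, the claim of \cite{MHS14} is true as printed for disks at any speed ratio $v_o/v<1$. It is also true for all strictly convex obstacles if $\delta^\star\le36^\circ$, which permits speed ratios below $\sin36^\circ\approx0.588$.

{\bf The amended law among disks of radius $R$.} With one class, the spacing condition in (A) holds if the gaps between the disks exceed $R(1/\cos\delta^\star-1)$. For $v=2v_o$ and $\delta^\star$ close to $\overline\delta$, this is about $0.15R$. The corresponding gap in Claim~1 of \cite{MHS14} is about $0.53R$.

\section{Summary}
Safety and drift among moving convex obstacles were derived from the monotone turning of two tangent rays. The argument works whenever the obstacle being approached outranks the others. The amended profile ensures this under the hypotheses of \cite{MHS14}. The original profile ensures it under the extra conditions c)--e), but not in general.

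\appendix
\section{Proof of Theorem~\ref{th}}\label{app.a}
We consider an obstacle $O=O_j(t)$ of class $C_i$ and drop the indices of $O$, $T$, and $\theta$ where possible. For $\rr\notin O$, the directions of the rays from $\rr$ that meet $O$ form an arc $[\alpha^-,\alpha^+]$ of length less than $\pi$. We call it the {\it view} of $O$; the other obstacles are disregarded here. The view and its depth $\varphi_j(\rr,t)$ are continuous in $(\rr,t)$.

We put $K_j:=O_j\cup T_j$. In both cases (A) and (B), this compact set meets no other obstacle. The open chord $(q_+,q_-)$ lies in $\inter O$, since otherwise the smooth curve $\partial O$ would have two support lines at $q_+$. A segment from a point of $T$ to a point of $O$ stays in the cone, so it can leave $T$ only through the chord. Therefore
\begin{equation}\label{star}
[\rr,y]\subset K_j\qquad\text{for all }\rr\in K_j,\ y\in O_j .
\end{equation}

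\begin{lem}\label{l.hat}
A point $\rr\notin O$ lies in $T$ if and only if $\varphi_j\ge\theta$.
\end{lem}
\pf If $\rr\in T$, every ray from $\rr$ with direction in $[-\theta,\theta]$ meets the chord, so $\varphi_j\ge\theta$. Conversely, let all these rays meet $O$. The two extreme ones are parallel to the sides of the cone, so $\rr$ lies in the cone. If $\rr$ were beyond the chord, the rays from $\rr$ along both $p-\rr$ and $\rr-p$ would meet $O$, giving $\rr\in O$. \epf

\begin{lem}\label{l.turn}
Let $\alpha(t)$ be $\alpha^+$ or $\alpha^-$ along a path of the robot outside $O$, and let $c>v_o^i$. If $\spr{\dot\rr}{\vec e(\alpha+\pi/2)}\ge c$ almost everywhere on an interval, then $\alpha$ decreases there. If this component is $\le-c$, then $\alpha$ increases.
\end{lem}
\pf For a fixed unit vector $\vec n$, the function $s(t):=\max_{x\in O_{j,\ast}}\spr{\Phi_j(x,t)}{\vec n}$ is locally Lipschitz. If $x$ is a maximizer at time $t$, then $s(\cdot)-\spr{\Phi_j(x,\cdot)}{\vec n}$ has a minimum at $t$. So $|\dot s|=|V_j^N|\le v_o^i$ wherever $\dot s$ exists. Thus a support line of fixed direction moves at a speed of at most $v_o^i$.

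At time $t$, the robot is on a support line with direction $\alpha(t)$. Under the first assumption, at all slightly later times it is strictly to the left of the corresponding support line with that same direction. This means that its tangent ray has turned clockwise. Since $t$ is arbitrary and $\alpha$ is continuous, $\alpha$ decreases. The second claim is symmetric. \epf

\begin{lem}\label{l.prior}
Suppose that either
\begin{itemize}
\item[\rm (i)] $\rr_\ast\in\partial O_j(\tau)$, or
\item[\rm (ii)] $\rr_\ast\notin O_j(\tau)$, $\varphi_j(\rr_\ast,\tau)=\theta$, and \eqref{tune} holds.
\end{itemize}
Then at all obstacle-free states near $(\rr_\ast,\tau)$, the whole view of $O_j$ forms one facet $k$, and
\begin{equation}\label{prior}
d_k(\alpha)<d_m(\alpha)\qquad\text{for all }m\ne k,\ \alpha\in\widehat A_k\cap\widehat A_m .
\end{equation}
In case {\rm (ii)}, this is claimed only for $|\alpha|\le\varphi_j+\delta_k$.
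\end{lem}
\pf In both cases $\rr_\ast\in K_j(\tau)$. By \eqref{star}, the segments from $\rr_\ast$ to $O_j(\tau)$ keep a positive distance from the other obstacles. So nothing screens $O_j$ at nearby states, which is the first claim. We prove \eqref{prior} here for the amended profile; the original one is treated in Appendix~\ref{app.b}.

Let $O_n$, $n\in C_l$, be another obstacle. Then $\rr_\ast\notin K_n(\tau)$. Indeed, otherwise the ray from $\rr_\ast$ along $\vec f$ would meet both $O_j$ and $O_n$, and by \eqref{star}, one of $K_j,K_n$ would meet the other obstacle. Now let $(\rr,t)\to(\rr_\ast,\tau)$. Every facet $m$ of $O_n$ has
\[
d_m\ge\dist(\rr,O_n(t))\,[\theta_l-\varphi_n(\rr,t)],
\]
and the right-hand side has a positive limit by Lemma~\ref{l.hat}. Meanwhile $d_k\to0$, since one factor in \eqref{amend} tends to zero and the other is bounded. \epf

\medskip
\noindent{\bf PROOF OF THEOREM~\ref{th}.}

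{\it Step 1: no collision.} Let the first collision occur at time $\tau$ at a point $\rr_\ast\in\partial O_j(\tau)$, with outer unit normal $\vec n$. Near $(\rr_\ast,\tau)$, the heading $\alpha_0$ is not interior to the arc $\widehat A_k$ from Lemma~\ref{l.prior}. Indeed, if $0\in\widehat A_k$, then by \eqref{prior} the facet $k$ is chosen and $E_k$ consists of its own two ends. If $0\notin\widehat A_k$ and $\alpha_0$ were interior, an end of $\widehat A_k$ would lie strictly between $0$ and $\alpha_0$. By \eqref{prior}, this end would belong to $E_m$ for the chosen facet $m$, contrary to the definition of $\alpha_0$.

As $(\rr,t)\to(\rr_\ast,\tau)$, we have $\delta_k\to\delta^i$. Since $\partial O$ is smooth, the view tends to the half-circle of inward directions, so $\vec e(\alpha^\pm+\pi/2)\to\pm\vec n$ and
\[
\liminf\spr{\vec v}{\vec n}\ge v\sin\delta^i>v_o^i .
\]
By Lemma~\ref{l.turn}, just before $\tau$ the angle $\alpha^+$ decreases and $\alpha^-$ increases. So the length of the view, which is less than $\pi$, cannot tend to $\pi$. This is a contradiction.

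{\it Step 2: no entry into a hat.} Now assume b) and \eqref{tune}. By Lemma~\ref{l.hat}, initially $\varphi_j<\theta$. Suppose that $\varphi_j=\theta$ for the first time at $\tau$. Then $\rr(\tau)\in T$. The distance to $O$ is convex and vanishes at $q_\pm$, so it does not exceed $h_j(\tau)$ on $T$. Hence $\delta_k\to\delta^i$ as $(\rr,t)\to(\rr(\tau),\tau)$.

Near this state, $\varphi_j=\min\{\alpha^+,-\alpha^-\}$. Put $\sigma:=\alpha^++\alpha^-$. By Lemma~\ref{l.prior}, the heading is $\alpha^++\delta_k$ where $\sigma<0$, and $\alpha^--\delta_k$ where $\sigma>0$. Where $\sigma<0$, we thus have, close enough to the state,
\[
\spr{\vec v}{\vec e(\alpha^++\pi/2)}=v\sin\delta_k>v_o^i ,
\]
and $\varphi_j=\alpha^+$ decreases by Lemma~\ref{l.turn}. By symmetry, $\varphi_j$ also decreases where $\sigma>0$. Since $\varphi_j$ reaches $\theta$ from below, it follows that $\sigma(\tau)=0$, that is, $\alpha^\pm(\tau)=\pm\theta$. Then where $\sigma<0$, we also have
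\[
\spr{\vec v}{\vec e(\alpha^-+\pi/2)}=v\sin(\alpha^+-\alpha^-+\delta_k)\to v\sin(2\delta_i^\star-\delta^i)>v\sin\delta^i,
\]
because $\delta^i<2\delta_i^\star-\delta^i<\pi-\delta^i$. So both angles decrease where $\sigma<0$, and by symmetry both increase where $\sigma>0$. The surface $\sigma=0$ is therefore repulsive, and $\sigma(\tau)=0$ forces $\sigma\equiv0$ just before $\tau$. Such sliding solutions are not admitted. Thus $\varphi_j<\theta$ at all times, for every obstacle.

{\it Step 3: drift.} The robot stays in the open set of obstacle-free states where $\varphi_j<\theta_i$ for all $i$ and $j\in C_i$. At such a state, either $\alpha_0=0$, or a facet $k$ of some $O_j$, $j\in C_i$, is chosen. Since $E_k$ contains both ends of $\widehat A_k$,
\[
|\alpha_0|\le\varphi(A_k)+\delta_k\le\varphi_j+\delta^i<\pi/2-(\delta_i^\star-\delta^i).
\]
This gives \eqref{drift}. \epf

\section{Proof of Lemma~\ref{l.prior} for the original profile}\label{app.b}
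Suppose that \eqref{prior} fails along a sequence of states tending to $(\rr_\ast,\tau)$. Both its sides are distances to points of obstacles. Passing to a subsequence and writing $\rr:=\rr_\ast$, we obtain a point $y\in O=O_j(\tau)$ and a point $z$ of another obstacle, of class $C_l$ say, such that
\begin{equation}\label{yz}
|z-\rr|\le|y-\rr|,\qquad[\rr,y]\cap\inter O=\emptyset .
\end{equation}
In case (i), this gives $[\rr,y]\subset\partial O$ and contradicts c).

In case (ii), we may assume by symmetry that $\alpha^+=\theta$, so that $\rr\in[p,q_+]$ and $\alpha^-\le-\theta$. We have $z\notin T$. On the other hand, $y\in T$, since $[\rr,y]$ can neither cross the open chord nor run along a side of the cone beyond $q_\pm$.

Let $\alpha$ be the limit of the angles at which \eqref{prior} fails; then $|\alpha|\le\theta+\delta^i$. The direction of $y-\rr$ is the point of $[\alpha^-,\alpha^+]$ nearest to $\alpha$. The direction $\gamma$ of $z-\rr$ lies outside $(\alpha^-,\alpha^+)$, and $|\gamma-\alpha|\le\delta^l$. By d) and \eqref{tune},
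\begin{equation}\label{gam}
|\gamma|\le\theta+\delta^i+\delta^l\le\min\{\pi-\theta,\ \pi/2+\delta_l^\star\}.
\end{equation}
Below we take the upper sign if $\gamma\ge\alpha^+$ and the lower sign if $\gamma\le\alpha^-$, and put $q:=q_\pm$. The direction of $y-\rr$ is then within $\delta^l$ of $\alpha^\pm$. We claim that
\begin{equation}\label{yq}
|y-\rr|\le|q-\rr|.
\end{equation}
For a disk, $|y-\rr|$ is at most the tangent length $|q_+-\rr|$, and $|q_+-\rr|=|q_--p|-|\rr-p|\le|q_--\rr|$. Otherwise $4\delta_i^\star+\delta^l\le\pi$ by e). The angle of $T$ at $p$ is then $\pi-2\delta_i^\star\ge\pi/2$, and its other angles are less than $2\delta_i^\star$. There are two possibilities.
\begin{itemize}
\item We have $q=q_-$, and $y$ is seen from $\rr$ clockwise of $q$. Then $y$ lies in the triangle $\rr\,p\,q$, whose longest side is $[\rr,q]$.
\item The triangle $\rr\,q\,y$ has an angle $\le\delta^l$ at $\rr$. Unless $y\in[\rr,q]$, its angle at $q$ is less than $2\delta_i^\star$, since $\rr,y\in T$. Its angle at $y$ therefore exceeds $\pi-\delta^l-2\delta_i^\star\ge2\delta_i^\star$, so $[\rr,q]$ is longer than $[\rr,y]$.
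\end{itemize}
This proves \eqref{yq}.

The segments $[\rr,z]$ and $[p,q]$ have a common point $w$. For the upper sign, $w=\rr$. For the lower sign, $\theta-\pi\le\gamma\le\alpha^-$ by \eqref{gam}, so on its way to $z\notin T$ the ray from $\rr$ leaves $T$ through $[p,q_-]$. By \eqref{yz} and \eqref{yq},
\[
|z-w|=|z-\rr|-|w-\rr|\le|q-\rr|-|w-\rr|\le|q-w|.
\]
Hence the vector $z-p=|w-p|\,\vec e(\pm\theta)+|z-w|\,\vec e(\gamma)$ has length at most $|q-p|$, and its polar angle lies between $\pm\theta$ and $\gamma$. By \eqref{gam}, $z\in D_\pm$, contrary to a). \epf

\section{Proof of Proposition~\ref{prop}}\label{app.c}
The example of Section~\ref{s.counter} satisfies d) and e), so c) cannot be omitted. In the two examples below, the functions $\Delta_i$ are constant, and $p$ is the vertex of the hat of $O_1$.

{\bf Omitting d).} Let $O_1$ be a static unit disk of class $C_1$, with $\delta_1^\star=10^\circ$. Let $O_2$ be static and of class $C_2$, with $\delta^2=20^\circ$ and $\delta_2^\star=21^\circ$. Take $\overline\delta_1=\overline\delta_2=5^\circ$.

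First consider the limit case $O_2=\{p\}$, $\delta^1=10^\circ$. Let $\rr=p+\rho\vec e(\chi)$, where $\rho>0$ is small and $\chi\in[70^\circ,80^\circ]$. Then $\widehat A_2=[\chi-200^\circ,\chi-160^\circ]$ misses $0$, and its profile $\rho$ is below that of $O_1$. By Lemma~\ref{l.hat}, $\varphi_1+\delta^1\ge90^\circ$, with equality only on the side $\chi=80^\circ$. So $|\chi-160^\circ|<\varphi_1+\delta^1$, and the heading is $\chi-160^\circ$. It follows that
\[
\dot\rho=-v\cos20^\circ,\qquad\rho\dot\chi=-v\sin20^\circ,
\]
and the robot follows a logarithmic spiral from $\chi=80^\circ$ to $\chi=70^\circ$.

All comparisons that determine the heading are strict on this compact arc. So they hold on a slightly longer arc, which starts outside the hat and ends with $\spr{\vec v}{\vec f}<0$. By continuous dependence, such a trajectory survives if $\delta^1$ is slightly decreased and $O_2$ is replaced by the disk with center $p-\ve\vec f$ and radius $\ve^2$, for small $\ve>0$. Then a), b), c), e), and \eqref{tune} hold, but \eqref{drift} fails.

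{\bf Omitting e).} Take one class with $v_o=v/2$, $\delta^\star=50^\circ$, and $\Delta\equiv\delta$ slightly below $50^\circ$. For the moment, let $O_1$ be the static segment from $q_+=0$ to $q_-=\tan80^\circ\,\vec e(-50^\circ)$. Then $p=-\vec e(40^\circ)$, and near the origin the extended hat lies in the half-plane $\spr{x}{\vec e(40^\circ)}\le0$. Let $O_2$ be the disk with center $\ve\vec e(90^\circ)$ and radius $\ve^2$. The robot starts at $p-\ve\vec f$.

While the robot is near $p$ and some part of $O_2$ is visible,
\[
\widehat A_1\approx[-90^\circ,90^\circ],\quad\widehat A_2\approx[-10^\circ,90^\circ],\quad d_2(0)\approx1<\frac1{\cos40^\circ}\approx d_1(0).
\]
So $O_2$ is chosen and the heading is close to $-10^\circ$. After a fixed short time, the robot is in the interior of the hat, with $\varphi_1>40^\circ+2\mu$. Here $\mu>0$ does not depend on $\ve$ or $\delta$, provided that $\ve$ and $50^\circ-\delta$ are small.

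Now move the center of $O_2$ smoothly along a straight line to $\ve\vec e(0)$, at the speed $v/2$ except near the two ends. The disk stays in the half-plane $\spr{x}{\vec e(40^\circ)}>\ve/2$, so a) is preserved. It crosses the robot's line of sight to $q_+$ transversally and disappears behind $O_1$. This takes time $O(\ve)$, so still $\varphi_1>40^\circ+\mu$. The robot now sees only $O_1$, and $|\alpha_0|=\varphi_1+\delta>90^\circ$ if $\delta>50^\circ-\mu$.

These strict inequalities persist if $O_1$ is replaced by an ellipse with major axis $[q_+,q_-]$ and a sufficiently short minor axis. Then a), b), c), d), and \eqref{tune} hold, but \eqref{drift} fails. \epf

\end{document}
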